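# Learnable Pathways: Recovering Deep Supernets with Unknown Routing in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A supernet with $L$ layers and $K$ modules per layer encodes $K^L$ task-specific representations. Li and Oymak (2023) established the statistical benefits of this sharing. They asked whether an efficient algorithm can attain such benefits, and their end-to-end guarantee for linear supernets needs the true pathways of the source tasks. We give a polynomial-time algorithm that needs no pathway information, for deep linear supernets with random orthonormal modules and tapering widths. From polynomially many noisy tasks it recovers all $K^L$ representations, even when there are exponentially many and almost none occurs in training. With input dimension $p$ and a geometric taper, $O(\sqrt{pL})$ samples per task suffice. The same number lets a new task find its pathway in polynomial time and reach the known-representation rate. The main step shows that each layer inherits estimation bias only at second order, which prevents exponential error growth with depth. We also prove that the square-root sample size is necessary for routers with limited look-ahead, and that worst-case supernets are cryptographically hard to exploit.

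## 1 Introduction

Multitask learning (MTL) saves data by sharing a representation across tasks. In Multipath MTL (Li and Oymak 2023), each task builds its own representation by selecting one module from every layer of a supernet. The number of parameters grows linearly with depth, while the number of representations grows exponentially. Li and Oymak show that empirical risk minimization (ERM) pays only for the parameters and for the logarithm of the number of pathways.

ERM, however, is a nonconvex search over both modules and task assignments. Efficient methods are known for a single shared representation and for flat collections of task clusters, but a flat method sees $K^L$ clusters in a supernet. At large depth no two training tasks even share a pathway. This leads to the following question.

> **Q:** Can an efficient learner, given only small datasets and no routing information, discover a deep supernet and use pathways it has never seen?

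We answer this for a deep version of the random model in Li and Oymak's experiments. The depth, the number of modules and the widths may all grow polynomially with the input dimension $p$. Our contributions are the following.

- **Recovery.** A polynomial-time algorithm learns the representation of every pathway, up to relabeling of the modules (Theorem 1). The exponent of its running time does not depend on the depth.

- **Transfer.** A new task finds its pathway with $KL$ quadratic tests and then attains the known-representation rate (Theorem 2). For a geometric taper, source and target tasks need only
$$O(\sqrt{pL})\ \text{ samples each},\tag{1}$$
whereas a task learned alone needs order $p$.

- **Limits.** Below this sample size, up to a logarithmic factor, a router cannot identify even the first module after examining exponentially many partial pathways (Theorem 3). For worst-case modules, a standard cryptographic assumption rules out any efficient few-shot benefit (Theorem 4).

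## 2 Setup and Problem Formulations

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^q}$ for the $L^q$ norm of a random variable. An *isometry* is a matrix with orthonormal columns. The symbols $c$, $C$ and $O(\cdot)$ refer to absolute constants. Running time counts real arithmetic operations, and eigenvectors are needed only to inverse-polynomial accuracy.

**Setup.** The widths are $p=p_0>p_1>\dots>p_L=r$. Layer $\ell$ has modules $A_\ell^1,\dots,A_\ell^K\in\mathbb R^{p_{\ell-1}\times p_\ell}$, which are the transposes of Li and Oymak's $B_\ell^k$. For a prefix $a\in[K]^\ell$, put
$$W_a=A_1^{a_1}\cdots A_\ell^{a_\ell}.$$
A task has a pathway $\alpha\in\mathcal A=[K]^L$ and a head $h\in\mathbb R^r$. Its samples are independent and satisfy
$$y=x^\top\theta+z,\qquad \theta=W_\alpha h,\qquad x\sim\mathcal N(0,I_p),\qquad z\sim\mathcal N(0,\sigma^2),$$
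where $z$ is independent of $x$ and $\sigma\le1$. The excess risk of an estimate $\hat\theta$ is $\|\hat\theta-\theta\|^2$.

**Problem (1): Learning the supernet.** We observe $N$ samples from each of $T$ source tasks. The architecture is known. The modules, pathways and heads are hidden. We must estimate the range of $W_\alpha$ for every $\alpha\in\mathcal A$.

**Problem (2): Transfer with an unknown pathway.** Given the learned supernet and $M$ samples from a target task, we must find its pathway and estimate its task vector.

## 3 Main Results

We use two assumptions.

**Assumption 1 (Random supernet).** The modules are independent, uniformly random isometries. Each source task independently draws a uniform pathway and an independent uniform unit head.

**Assumption 2 (Architecture).** For some $\eta\in(0,1/2]$ and a sufficiently large absolute constant $C_0$,
$$\eta\le\frac{p_\ell}{p_{\ell-1}}\le1-\eta\ \ \text{for all }\ell,\qquad K\ge\lambda^{C_0},\qquad r\ge K^{C_0},\qquad\text{where }\lambda:=\frac{\log p}{\eta}.$$

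The taper implies $L\le\lambda$. The main example has widths that decrease geometrically from $p$ to some $r\le\sqrt p$ over $L\ge\log p$ layers. In that case $\lambda\asymp L$. The assumption permits $L=p^{c}$, which gives $|\mathcal A|\ge\exp(p^c)$.

### 3.1 Recovering the Supernet

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. There is an algorithm that uses $T=p^{O(1)}$ source tasks with*
$$N=O(\sqrt{p\lambda})$$
*samples each, runs in time $p^{O(1)}$, and returns isometries $\hat A_\ell^k$. With probability at least $1-1/K$, after relabeling the modules within each layer, their products satisfy*
$$\max_{\alpha\in\mathcal A}\big\|\hat W_\alpha\hat W_\alpha^\top-W_\alpha W_\alpha^\top\big\|\le p^{-10}.$$

The probability is over the supernet, the data and the algorithm. We make three remarks.

- **Unseen pathways.** The maximum ranges over all $K^L$ pathways, although at most $p^{O(1)}$ occur in training.

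- **No shared low-dimensional subspace.** The task covariance lies between $I/(2p)$ and $16I/p$ (Lemma 1). A single $q$-dimensional representation therefore captures at most a $16q/p$ fraction of the signal.

- **Role of randomness.** The proof of Theorem 1 uses the randomness of the modules only through the six properties in Lemma 1.

### 3.2 Transfer to a New Pathway

**Theorem 2.** *In the setting of Theorem 1, fix any pathway $\alpha$ and any unit head $h$ independently of the supernet. Suppose $M\ge C(\sqrt{p\lambda}+r)$. With probability at least $1-2/K$, a polynomial-time algorithm using the learned supernet identifies $\alpha$, under the same relabeling, and returns $\hat\theta$ with*
$$\|\hat\theta-\theta\|^2=O\Big(\frac{\sigma^2r}{M}+p^{-20}\Big).$$

The first term is the least-squares rate of a learner that is told the true representation. Together, the two theorems give an end-to-end guarantee in which no pathway is ever revealed.

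## 4 The Layerwise Algorithm

Divide the samples of each task into eight batches of size $b=\lceil C\sqrt{p\lambda}\rceil$, and let $g_i$ be the average of $yx$ over batch $i$. Given the task, $g_1,\dots,g_8$ are independent unbiased estimates of $\theta$. Batches 1 and 2 are reserved for routing. Every estimation step uses fresh tasks.

**Route.** Let $P_\ell^k=I-A_\ell^kA_\ell^{k\top}$ project onto the directions that module $k$ discards. Suppose a task has been routed along a prefix $a$ of length $\ell-1$. Send it to
$$\arg\min_k\ g_1^\top\hat W_a\hat P_\ell^k\hat W_a^\top g_2.\tag{2}$$
The correct module discards none of the signal, while a wrong one discards at least an $\eta/2$ fraction. Each $g_i$ is mostly noise, but this quadratic quantity can still be estimated from $b$ samples.

**Split.** Given tasks routed up to a layer, this procedure estimates the $K$ projectors of that layer. It starts from fourth and sixth moments and then reclassifies the tasks twice (Lemma 4).

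**Align.** A projector determines its module only up to a rotation. Tasks from different modules can be pooled only after these rotations are made consistent. Since all modules feed into the same next layer, we use that layer as a common reference (Lemma 5).

The full algorithm performs the following steps for $\ell=1,\dots,L$.

1. Route tasks through layers $1,\dots,\ell-1$, pool them, and run Split to obtain $\hat P_\ell^1,\dots,\hat P_\ell^K$.
2. Choose an isometry $\hat U_k$ onto $\ker\hat P_\ell^k$. If $\ell=L$, set $\hat A_L^k=\hat U_k$ and stop.
3. For each $k$, keep the tasks routed to module $k$. In the coordinates $\hat W_a\hat U_k$, run Split on layer $\ell+1$.
4. Use Align to find the orthogonal matrix $\hat R_k$ that matches the $k$-th collection of projectors with the first. Set $\hat A_\ell^k=\hat U_k\hat R_k$.

**Why errors do not compound.** Split and Align can amplify bias by a polynomial factor, so a direct induction would require $p^{O(L)}$ tasks. But at first order, the second moments from which Split takes its final estimate depend on earlier errors only through $\mathbb E_a\hat W_a^\top W_a$. The true supernet is defined only up to a rotation between consecutive layers, and we may choose this rotation so that the average is symmetric. Then
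$$I-\mathbb E_a\hat W_a^\top W_a=\tfrac12\,\mathbb E_a(\hat W_a-W_a)^\top(\hat W_a-W_a).\tag{3}$$
The bias passed to the next layer is thus quadratic in the accumulated error. One fixed inverse-polynomial accuracy suffices at every depth.

## 5 Limits of Efficient Routing

Rule (2) looks at one layer at a time. A router could instead search many layers ahead before committing. This does not lower the sample size substantially.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $\sigma=1$. Let $1\le j\le\min\{L,1/(4\eta)\}$, and suppose $p_\ell\ge(1-2\eta)p_{\ell-1}$ for $\ell\le j$. Draw the target like a source task. Consider any rule whose input consists of all modules in the first $j$ layers and*
$$M\le c\sqrt{p\log K/\eta}$$
*target samples. Whatever its running time, it identifies the first module of the target with probability $O(K^{-1/8})$.*

When $K=p^{\Omega(1)}$, this matches the routing cost in Theorem 2 up to a constant. The rule may examine all $K^j$ partial pathways. The theorem does not cover rules that use the deeper layers.

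Some condition on the modules is also needed. We use the assumption that *local pseudorandom generators with polynomial stretch* exist (Goldreich 2000; Applebaum and Kachlon 2019). It says that for every integer $s>1$ there are a constant $d$ and maps $G:\{0,1\}^n\to\{\pm1\}^{n^s}$ with two properties. Each output depends on at most $d$ input bits. Polynomial-size circuits distinguish the image of a uniform seed from a uniform string with only negligible advantage.

**Theorem 4.** *Under this assumption, for every integer $s>1$ there are linear supernets of depth $O(p^{1/s})$ and width $O(p)$ with the following properties. Each layer has at most two modules, of operator norm at most one. The head is the scalar $1$, and all task vectors have the same constant norm $c_s>0$. For uniform pathways and $\sigma=1$, every polynomial-time learner has expected target excess risk at least*
$$c_s^2\,(1-M/p)-o(1),$$
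*even if it is given the supernet and polynomially many exact source task vectors.*

## 6 Related Work

- **Multitask representation learning.** The closest work is Li and Oymak (2023), which supplies the model and the question. Its statistical bounds cover more general modules and need fewer samples than ours, but they concern ERM. For a single shared subspace, Tripuraneni, Jin and Jordan (2021) and Ding, Du and Fang (2026) give efficient methods, and Cai, Chakraborty and Kpotufe (2026) give sharp rates.

- **Mixtures and subspace clustering.** Kong et al. (2020) cluster small regression tasks using products of independent batch averages, a device we adopt. Kong and Valiant (2018) estimate quadratic functionals from order $\sqrt p$ samples. Mixtures of linear regressions can now be learned in time polynomial in the number of components (Cao, Qi and Wang 2027). Anderson et al. (2024) cluster arbitrary Gaussian subspaces in time $\mathrm{poly}(p)$ times a function of the smallest mixing weight. Applied to pathways, these mixture methods face $K^L$ components.

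- **Moment methods.** Our initialization follows Ge, Huang and Kakade (2015) in using fourth moments to find a span of covariances and sixth moments to separate them. Its Gaussian contraction step is in the style of Ma, Shi and Steurer (2016). Here each component is itself a mixture over exponentially many pathways.

- **Deep and compositional models.** Arora et al. (2014) learn random sparse deep generative networks layer by layer. Schug et al. (2024) prove identifiability results for compositional generalization when modules are combined linearly. Our routing resembles sequential decoding of tree codes. Theorem 4 is a short reduction in the spirit of Daniely and Vardi (2021).

We know of no earlier polynomial-time guarantee for learning a deep supernet with hidden routing and superpolynomially many pathways.

## 7 Discussion

In a random tapering supernet, exponentially many representations can be learned and used efficiently from datasets much smaller than the dimension. The result has clear limits. The modules are linear, the layers must be wide relative to $K$, and $K$ must be large relative to the depth. The number of tasks is a large polynomial that we have not optimized. It remains open to handle a constant number of modules per layer, or routing choices that are correlated across layers. We also do not know whether the threshold in Theorem 3 holds for every polynomial-time router.

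## Organization of the Supplementary Material

Appendix A fixes notation and states standard tools. Appendix B proves the supporting lemmas and then Theorems 1 and 2. Appendix C proves Theorems 3 and 4.

## A Useful Definitions

The notation $\tilde O(\cdot)$ hides a factor $\lambda^{O(1)}$ whose exponent does not depend on $C_0$. We choose $C_0$ last, so that every such factor is at most $K^{0.01}$. Put $t=40\log p$.

When layer $\ell$ is fixed, write
$$n=p_{\ell-1},\qquad m=p_\ell,\qquad \delta=n-m,\qquad A_k=A_\ell^k,\qquad P_k=P_\ell^k.$$
For a task, let $k=\alpha_\ell$, let $\xi'=A_{\ell+1}^{\alpha_{\ell+1}}\cdots A_L^{\alpha_L}h$, and let $\xi=A_k\xi'$. Both are unit vectors, and $k$ is independent of $\xi'$. We decompose
$$\xi\xi^\top-\frac In=V_k+Y,\qquad V_k=\frac{A_kA_k^\top}m-\frac In,\qquad Y=A_k\Big(\xi'\xi'^\top-\frac Im\Big)A_k^\top.$$
Set $v^2=\|V_k\|_F^2=1/m-1/n$. Then $\eta/n\le v^2\le1/(\eta n)$. Unless stated otherwise, expectations are over a random task with the supernet fixed.

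We use the following standard facts.

**(F1) Matrix Chernoff** (Tropp 2012). Take $K$ independent positive semidefinite $D\times D$ matrices with norm at most $B$ and common mean $\mu I$. With probability at least $1-2De^{-t}$, their average has norm $O(\mu+Bt/K)$ and, if $K\mu\ge8Bt$, dominates $\mu I/2$.

**(F2) Concentration on products of spheres** (Ledoux 2001). A function of independent uniform unit vectors in $\mathbb R^n$ that is 1-Lipschitz in the Euclidean product metric exceeds its mean by $s$ with probability at most $e^{-cns^2}$.

**(F3) Irreducibility.** On the traceless symmetric matrices, a quadratic form invariant under orthogonal conjugation is a multiple of $\|\cdot\|_F^2$. The same holds on the antisymmetric matrices.

**(F4) Davis–Kahan.** A symmetric perturbation of norm $\epsilon$ moves a spectral projector with eigengap $\gamma$ by $O(\epsilon/\gamma)$.

## B Proofs in Section 3

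### B.1 Supporting Lemmas

**Lemma 1 (Regularity).** *With probability at least $1-1/(2K)$ over the supernet, every layer has the following properties.*

*(a) For all unit $u$, $\|u^\top\xi\|_{L^8}\le4/\sqrt n$. Also $\mathbb E\xi\xi^\top\succeq I/(2n)$. The same holds for $\xi'$, with $m$ in place of $n$.*

*(b) For every symmetric $X$ with $\|X\|_F=1$,*
$$\mathbb E[\langle X,Y\rangle^2\mid k]=\tilde O(v^2/K),\qquad\mathbb E\langle X,Y\rangle^2=\tilde O(v^2/K^2),\qquad\mathbb E[\langle X,Y\rangle^4\mid k]=\tilde O(v^4).$$

*(c) For $j\ne k$, $|\langle V_j,V_k\rangle|\le v^2K^{-5}$. For all $j$ and $k$, $\mathbb E[\langle V_j,Y\rangle^4\mid k]\le v^8K^{-20}$.*

*(d) With probability at least $1-e^{-K}$, a task has the margin*
$$\|P_j\xi\|^2\ge\frac\delta{2n}\qquad\text{for all }j\ne k.\tag{4}$$

*(e) The numbers $\operatorname{tr}(P_jP_k)$, $j<k$, differ from one another by at least $p^{-10}$.*

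*(f) For every traceless $H\in\mathbb R^{n\times n}$, $\sum_k\|P_kH-HP_k\|_F^2\ge\|H\|_F^2$.*

**Proof.** We proceed from layer $L$ to layer 1, conditioning on the deeper layers.

(a) The uniform head satisfies both bounds. Suppose $\xi'$ does, and put $\nu(w)=\|w^\top\xi'\|_{L^8}$. For a fixed unit $u$,
$$\|u^\top\xi\|_{L^8}=\Big(\frac1K\sum_k\nu(A_k^\top u)^8\Big)^{1/8}.$$
The vectors $A_k^\top u$ are distributed as the first $m$ coordinates of independent uniform unit vectors. The right side is a function of these unit vectors with Lipschitz constant $4K^{-1/8}/\sqrt m=\tilde O(K^{-1/8})/\sqrt n$. Its eighth power has mean at most $105/n^4$, so its mean is at most $1.8/\sqrt n$.

By (F2), it is at most $2/\sqrt n$ on all $5^n$ points of a $1/2$-net, except with probability $e^{-n}$. It is a seminorm in $u$, so it is then at most $4/\sqrt n$ on the whole sphere. For the covariance bound, apply (F1) to the matrices $A_k\mathbb E[\xi'\xi'^\top]A_k^\top$, which have mean $I/n$ and norm at most $16/m$.

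(b) Diagonalizing a symmetric $X'$ and using (a) gives
$$\|\xi'^\top X'\xi'\|_{L^4}\le\frac{16}m\sum_i|\lambda_i(X')|\le\frac{16\|X'\|_F}{\sqrt m}.\tag{5}$$
Taking $X'=A_k^\top XA_k$ proves the fourth-moment bound.

Now consider the second-moment operator of $\xi\xi^\top-I/n$ on traceless symmetric matrices. It is the average of $K$ independent operators, one for each value of $k$. Each has norm $O(1/m)$ by (5). Each has trace at most one, so its mean is $O(n^{-2})I$ by (F3). By (F1), the average has norm $\tilde O(1/(nK))$.

The corresponding bound for $\xi'$ holds by the preceding stage of the induction, or directly for the uniform head. This proves the conditional second-moment bound on $Y$. Finally, apply (F1) to the $K$ conditional second-moment operators of $Y$. They have norm $\tilde O(1/(nK))$ and mean $O(n^{-2})I$. Since $n\ge K^2$, their average has norm $\tilde O(1/(nK^2))$.

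(c) For a traceless symmetric $X$ independent of $A_j$, (F3) gives
$$\mathbb E_{A_j}\langle V_j,X\rangle^2=O(v^2\|X\|_F^2/n^2).$$
For $j\ne k$, take $X=V_k$ and then $X=Y$. We also have $|\langle V_j,Y\rangle|\le2/m=\tilde O(v^2)$. Averaging over the modules as well as the task, we obtain
$$\mathbb E\langle V_j,V_k\rangle^2=O(v^4/n^2),\qquad\mathbb E[\langle V_j,Y\rangle^4\mid k]=\tilde O(v^8/n).$$
Markov's inequality and $n\ge K^{C_0}$ give both claims. For $j=k$, we have $\langle V_k,Y\rangle=0$.

(d) For $j\ne k$, the projector $P_j$ is independent of $\xi$. Jointly over the modules and the task, (4) therefore fails with probability at most $Ke^{-c\delta}$. Apply Markov's inequality over the modules.

(e) Replacing every $P_k$ by $I-P_k$ shifts all the traces equally, so assume $\delta\le n/2$. Given two distinct pairs, choose an index $j$ that occurs in only one of them, say $\{j,k\}$. Write $P_j=P^-+uu^\top$, where $P^-$ has rank $\delta-1$ and $u$ is a uniform unit vector in $\ker P^-$. Condition on everything except $u$.

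By dimension counting, $\ker P^-$ contains a unit vector in the range of $P_k$ and another in its kernel. Let $(R,\varphi)$ be the polar coordinates of the component of $u$ in their plane. Then $\operatorname{tr}(P_jP_k)$ equals $R^2\cos^2\varphi$ plus a term independent of the uniform angle $\varphi$. It falls in a given interval of length $\epsilon$ with probability $O(\sqrt\epsilon\,\mathbb ER^{-1})=O(\sqrt{n\epsilon})$. Take $\epsilon=2p^{-10}$.

(f) The form $\|P_kH-HP_k\|_F^2$ is that of the orthogonal projector
$$H\mapsto P_kH(I-P_k)+(I-P_k)HP_k.$$
This projector preserves the traceless symmetric matrices and the antisymmetric matrices, and has rank $\delta m$ on each. By (F3), its mean on each space is $\mu I$ with $\mu\ge\eta/2$. By (F1), the sum over $k$ dominates $(K\eta/4)I\succeq I$.

A union bound over the at most $K^4$ choices of indices and the $L\le\lambda$ layers finishes the proof. ∎

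**Lemma 2 (Quadratic estimates).** *Fix a unit task vector $\theta$ and a symmetric $X$. With probability $1-O(e^{-t})$,*
$$|g_1^\top Xg_2-\theta^\top X\theta|=O\Big(\|X\theta\|\sqrt{\frac tb}+\frac{\|X\|_F\sqrt t+\|X\|t}b\Big).$$

**Proof.** The components of the inputs orthogonal to $\theta$ are independent of the labels. Hence we can write $g_i=s_i\theta+\beta_i\zeta_i$, where $\zeta_1,\zeta_2$ are independent standard Gaussian vectors. With the stated probability, $|s_i-1|=O(\sqrt{t/b})$ and $\beta_i=O(b^{-1/2})$. Gaussian and Bernstein tail bounds give
$$|\theta^\top X\zeta_i|=O(\|X\theta\|\sqrt t),\qquad|\zeta_1^\top X\zeta_2|=O(\|X\|_F\sqrt t+\|X\|t).$$
Expand the product and use $|\theta^\top X\theta|\le\|X\theta\|$. ∎

**Lemma 3 (Route).** *Suppose a task satisfies (4). Let $\hat W$ be an isometry with $\|\hat W^\top\theta-\xi\|\le K^{-1/3}$, and let $\hat P_j$ be rank-$\delta$ projectors with $\|\hat P_j-P_j\|\le K^{-1/3}$. If these are fixed independently of the two batches, rule (2) returns $k$ with probability at least $1-p^{-30}$.*

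**Proof.** Put $d_j=\|\hat P_j\hat W^\top\theta\|$. Since $\delta/n\ge\eta\ge K^{-0.01}$, we have $d_k^2\le\delta/(100n)$ and $d_j^2\ge\delta/(3n)$ for $j\ne k$. By Lemma 2, the $j$-th statistic differs from $d_j^2$ by at most
$$\frac{d_j^2}{10}+O\Big(\frac{\sqrt{\delta t}+t}b\Big)\le\frac{d_j^2}{10}+\frac\delta{100n}.$$
The last inequality holds because $b$ is a large multiple of $\sqrt{pt/\eta}\ge n\sqrt{t/\delta}$, and $t\le\delta$. A union bound over $j$ completes the proof. ∎

### B.2 Learning One Layer

From now on the supernet satisfies Lemma 1. The next definition describes tasks that have passed through approximately learned layers.

**Definition 1.** An *ideal $\beta$-view* of a layer is a random pair $(\theta,\hat W)$ with $\theta=W\xi$. Here $(W,\hat W)$ is a pair of $p\times n$ isometries, independent of $(k,\xi')$, such that
$$\|\hat W-W\|^2\le\beta\ \text{ almost surely},\qquad\|\mathbb E\hat W^\top W-I\|\le\beta.$$
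A *$\beta$-view* is a pair within total variation distance $\beta$ of an ideal one. The learner observes $\hat W$ and six fresh batch averages for $\theta$.

**Lemma 4 (Split).** *Let $p^{-20}\le\beta\le p^{-10}$. From $p^{O(1)}$ independent draws of a $\beta$-view, one can compute in polynomial time rank-$\delta$ projectors such that, up to a permutation and with probability at least $1-p^{-3}$,*
$$\max_k\|\hat P_k-P_k\|\le p^2\beta.$$

**Proof.** Put $\vartheta=\hat W^\top\theta$, so $\|\vartheta\|\le1$. Except with probability $\beta$, we have $\|\vartheta-\xi\|\le\sqrt\beta$. The vectors $\hat W^\top g_i$ are conditionally independent unbiased estimates of $\vartheta$, and their coordinates have bounded second moments.

Products of distinct batches therefore estimate moments of $\vartheta$ of order at most six without bias. They also estimate $\mathbb E[\mathbf 1_E\vartheta\vartheta^\top]$ when the event $E$ is determined by two other batches. By Chebyshev's inequality, polynomially many tasks make every sampling error below at most $\beta$ in Frobenius norm. In particular, we know the moments of $\xi$ of order at most six to accuracy $O(\sqrt\beta)$. This error is negligible in Step 1.

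**Step 1: Approximate the matrices $V_k/v$.** By Lemma 1(c), their span has an orthonormal basis $e_1,\dots,e_K$ with $\|e_k-V_k/v\|_F\le K^{-3}$. Let $\Pi$ project onto this span, and write
$$Z:=(\xi\xi^\top-I/n)/v=e_k+\rho.$$
For $\|X\|_F=1$, Lemma 1(b) gives
$$\mathbb E[\langle X,\rho\rangle^2\mid k]=\tilde O(K^{-1}),\qquad\mathbb E\langle X,\rho\rangle^2=\tilde O(K^{-2}),\qquad\|\langle X,\rho\rangle\|_{L^4}=\tilde O(1).\tag{6}$$
If also $X=\Pi X$, then Lemma 1(c) bounds the $L^4$ norm of $\langle X,\rho\rangle$ given $k$ by $O(K^{-3})$.

By (6) and Cauchy–Schwarz, $\|\mathbb E[Z\otimes Z]-\Pi/K\|=\tilde O(K^{-3/2})$. Let $Q$ project onto the top $K$ eigenvectors of our estimate of this operator on traceless symmetric matrices. By (F4),
$$\|Q-\Pi\|=\tilde O(K^{-1/2}).$$
The Gram matrix of $Qe_1,\dots,Qe_K$ differs from $I$ by at most $\|(I-Q)\Pi\|^2=\tilde O(1/K)$ in norm. Hence the range of $Q$ has an orthonormal basis $f_1,\dots,f_K$ with $\|f_k-Qe_k\|_F=\tilde O(1/K)$.

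For a unit $X$ in this range, put
$$w=\langle X,Z-f_k\rangle=\langle X,Qe_k-f_k\rangle+\langle\Pi X,\rho\rangle+\langle X-\Pi X,\rho\rangle.$$
Since $\|X-\Pi X\|_F=\tilde O(K^{-1/2})$, the bounds above give
$$\mathbb E[w^2\mid k]=\tilde O(K^{-2}),\qquad\|w\|_{L^4}=\tilde O(K^{-1/2}),\qquad\mathbb E|w|^3\le\|w\|_{L^2}\|w\|_{L^4}^2=\tilde O(K^{-2}).$$
Expand $(\langle X,f_k\rangle+w)^3$ and use $\sum_k\langle X,f_k\rangle^2=1$. Uniformly in $X$,
$$\Big|K\,\mathbb E\langle X,Z\rangle^3-\sum_k\langle X,f_k\rangle^3\Big|=\tilde O(1/K).$$
By polarization, our estimate $\mathcal T$ of $K\,\mathbb E(QZ)^{\otimes3}$ is within $\tilde O(1/K)$ of $\sum_kf_k^{\otimes3}$ in the norm of trilinear forms.

Draw a standard Gaussian $\zeta$ in the range of $Q$, and discard it if $\|\zeta\|>2\sqrt K$. Otherwise,
$$\Big\|\mathcal T(\zeta,\cdot,\cdot)-\sum_k\langle\zeta,f_k\rangle f_k\otimes f_k\Big\|\le K^{-0.4}.$$
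If the top eigengap of $\mathcal T(\zeta,\cdot,\cdot)$ is at least one, keep its top eigenvector $X$, with the sign that makes $\mathcal T(X,X,X)>0$. By (F4), every kept vector is within $O(K^{-0.4})$ of some $f_k$.

A given $f_k$ is found whenever its coordinate of $\zeta$ exceeds $\sqrt{2\log K}+2$, all other coordinates are below $\sqrt{2\log K}$, and $\zeta$ is not discarded. This has probability at least $K^{-2}$. After $K^3$ trials and removal of near-duplicates, except with probability $Ke^{-K}$, we have traceless unit matrices $X_j$ with
$$\|X_j-e_j\|_F\le K^{-1/3}\qquad(j\in[K]).$$

**Step 2: Obtain operator-norm accuracy.** Using two of the six batches, define the event
$$E_j=\{g_3^\top\hat WX_j\hat W^\top g_4>v/2\}.$$
We have $\|X_j\|\le2K^{-1/3}$. By Lemma 1(a) and Markov's inequality, $\|X_j\xi\|\le4K/\sqrt n$ except with probability $K^{-2}$. Recall that $v^2\ge\eta/n$ and that $b$ is a large multiple of $\sqrt{pt/\eta}$. Lemma 2 then shows that the statistic is within $v/10$ of $v\langle X_j,Z\rangle$, except with probability $O(K^{-2})$.

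Also $|\langle X_j,e_k\rangle-\mathbf 1_{k=j}|\le K^{-1/3}$. By (6), $|\langle X_j,\rho\rangle|>1/5$ has probability $\tilde O(K^{-2})$. So $E_j$ and $\{k=j\}$ disagree with probability $\tilde O(K^{-2})$.

Let $\Sigma_j=A_j\mathbb E[\xi'\xi'^\top]A_j^\top$. Hölder's inequality and Lemma 1(a) give
$$\big\|K\,\mathbb E[\mathbf 1_{E_j}\vartheta\vartheta^\top]-\Sigma_j\big\|\le K\cdot\tilde O(K^{-2})^{3/4}\cdot\frac{16}n+O(K\sqrt\beta)=\frac{\tilde O(K^{-1/2})}n.$$
The kernel of $\Sigma_j$ is the range of $P_j$, and its other eigenvalues are at least $1/(2m)$. By (F4), the projector onto the bottom $\delta$ eigenvectors of our symmetrized estimate is within $K^{-1/3}$ of $P_j$.

**Step 3: Remove the remaining error.** Classify fresh tasks by rule (2), using these projectors and batches 3 and 4. By Lemmas 1(d) and 3, the error probability is $O(\beta)$.

In the ideal view, $\vartheta=(I+D)\xi$ with $D=\hat W^\top W-I$. The matrix $D$ is independent of $(k,\xi')$, and it satisfies $\|D\|^2\le\beta$ and $\|\mathbb ED\|\le\beta$. Consequently,
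$$\mathbb E[\vartheta\vartheta^\top\mid k=j]=\Sigma_j+(\mathbb ED)\Sigma_j+\Sigma_j(\mathbb ED)^\top+\mathbb E[D\Sigma_jD^\top]=\Sigma_j+O(\beta).$$
Repeating the covariance estimate with the new classification gives $\Sigma_j$ to accuracy $O(K\beta)$. Its bottom eigenspace gives $P_j$ to accuracy $O(mK\beta)\le p^2\beta$. ∎

**Lemma 5 (Align).** *Let $O$ and $O'$ be unknown orthogonal matrices. Suppose we know the unordered collections $\{O^\top P_kO\}_k$ and $\{O'^\top P_kO'\}_k$ to operator-norm accuracy $\epsilon\le p^{-12}$. Then we can compute in polynomial time an orthogonal $\hat R$ within $p\epsilon$ of $O^\top O'$ or of its negative.*

**Proof.** Pairwise traces are invariant under conjugation and are known to accuracy $O(n\epsilon)$. By Lemma 1(e), sorting them matches the pairs of one collection with those of the other. Since $K\ge3$, this matches the indices.

Now consider the quadratic form
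$$H\mapsto\sum_k\|O^\top P_kO\,H-H\,O'^\top P_kO'\|_F^2.$$
Apply Lemma 1(f) to $OHO'^\top$. It shows that the kernel of this form is spanned by $O^\top O'$ and that all other eigenvalues are at least one. We know the form to accuracy $O(K\epsilon)$. Take its bottom eigenvector, rescale it to Frobenius norm $\sqrt n$, and return the nearest orthogonal matrix. By (F4), the error is $O(K\sqrt n\,\epsilon)\le p\epsilon$. ∎

### B.3 Proof of Theorem 1

We may change our description of the true supernet in three ways:

- relabel the modules of a layer;
- change the sign of one module;
- replace every $A_\ell^k$ by $A_\ell^kO$ and every $A_{\ell+1}^k$ by $O^\top A_{\ell+1}^k$, for one orthogonal $O$.

The heads are symmetric, so these changes preserve the task distribution. They also preserve the pathway ranges, up to relabeling, and all the properties in Lemma 1. We use them only in the analysis.

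Set $\tau=p^{-20}$. We show by induction that after stage $\ell<L$, in a suitable description,
$$\max_{a\in[K]^\ell}\|\hat W_a-W_a\|\le\ell p^7\tau,\qquad\mathbb E_a\hat W_a^\top W_a\ \text{ is symmetric}.\tag{7}$$
We also maintain that the routing projectors of layers $1,\dots,\ell$ have error at most $p^2\tau$. For $\ell=0$, both products are the identity. Assume the claim for all stages before $\ell$.

**Routing.** Apply Lemmas 1(d) and 3 along the true prefix of a fresh task. By a union bound, all tests along that prefix succeed except with probability $p^{-25}$, and in that case the router follows the prefix. The same two batches can therefore serve at every layer. The other six remain fresh.

**Learning the ranges.** By (3) and (7),
$$\|I-\mathbb E_a\hat W_a^\top W_a\|\le\max_a\|\hat W_a-W_a\|^2\le(Lp^7\tau)^2\le\tau.\tag{8}$$
The prefix is independent of the rest of the task, so the routed tasks form a $\tau$-view of layer $\ell$. Lemma 4 gives $\|\hat P_\ell^k-P_\ell^k\|\le p^2\tau$. Hence there are orthogonal matrices $O_k$ with
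$$\|\hat U_k-A_\ell^kO_k\|=O(p^2\tau).\tag{9}$$

**Aligning the modules.** Suppose $\ell<L$, and fix $k$. Conditioning on being routed to $k$ differs from conditioning on $\alpha_\ell=k$ by $O(Kp^{-25})$ in total variation. By (8) and (9), the pair $(W_aA_\ell^kO_k,\ \hat W_a\hat U_k)$ satisfies both bounds of Definition 1 with $\beta=p^3\tau$. We thus have a $p^3\tau$-view of layer $\ell+1$, rotated by $O_k^\top$.

Lemma 4 gives the collection $\{O_k^\top P_{\ell+1}^jO_k\}_j$ to accuracy $p^5\tau$. Lemma 5 then gives $\hat R_k$ within $p^6\tau$ of $\pm O_k^\top O_1$. So $\hat A_\ell^k=\hat U_k\hat R_k$ is within $O(p^6\tau)$ of $\pm A_\ell^kO_1$. Absorbing the signs and $O_1$ into the description, we get
$$\max_k\|\hat A_\ell^k-A_\ell^k\|=O(p^6\tau).\tag{10}$$
All factors are isometries, so the error of a prefix increases by at most this amount.

**Restoring symmetry.** By (8) and (10), the new average
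$$G=\frac1K\sum_k\hat A_\ell^{k\top}\big(\mathbb E_a\hat W_a^\top W_a\big)A_\ell^k$$
is within $O(p^6\tau)$ of $I$. Write its polar decomposition as $G=HR$, with $H$ symmetric and $R$ orthogonal. Then $\|R-I\|=O(p^6\tau)$. Change the description by the rotation $R^\top$ between layers $\ell$ and $\ell+1$. The average becomes $H$, and the prefix error increases by another $O(p^6\tau)$. Shorter prefixes and the projectors of layers $1,\dots,\ell$ are unchanged. The total increase is at most $p^7\tau$, which proves (7).

At the last layer, (7) and (9) place $\hat W_\alpha$ within $Lp^7\tau\le p^{-12}$ of $W_\alpha O_{\alpha_L}$ for every $\alpha$. This gives the stated bound on the projectors.

The algorithm calls Split at most $L(K+1)\le p$ times. Selecting the tasks of one module costs a factor $O(K)$ in the number of tasks. The total time and number of tasks are therefore $p^{O(1)}$. The failure probability is at most $1/(2K)+O(p^{-2})\le1/K$. ∎

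### B.4 Proof of Theorem 2

The target's pathway and head are independent of the supernet. The calculation in Lemma 1(d) shows that it satisfies (4) at every layer, except with probability $e^{-K}$. Route it using half of its samples. By Lemma 3 and (7), this returns $\alpha$ except with probability $p^{-25}$.

On the other half, regress $y$ on the standard Gaussian features $\hat W_\alpha^\top x\in\mathbb R^r$. The omitted part of $\theta$ has squared norm at most $p^{-20}$. It adds Gaussian noise that is independent of these features. Since $M\ge Cr$, least squares has squared error $O((\sigma^2+p^{-20})r/M)$ with probability $1-O(e^{-r})$. Adding the omitted part proves the bound. ∎

## C Proofs in Section 5

### C.1 Proof of Theorem 3

Extra samples can only help, so take $M=\lfloor c\sqrt{p\log K/\eta}\rfloor$. Let $X\in\mathbb R^{M\times p}$ be the design and $y$ the label vector. Let $S_\ell$ be the range of the true prefix of length $\ell$, with projector $\Pi_\ell$. After averaging over the deeper layers and the head, $\theta$ is uniform on the unit sphere of $S_\ell$. Define three conditional densities of $y$ given $X$:

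- $q_\ell$ is the density when $\theta$ is uniform on that sphere;
- $\bar q_\ell$ is the density of $\mathcal N(0,I+X\Pi_\ell X^\top/p_\ell)$, with $\Pi_0=I$;
- $F_k$ is the density given all modules in the first $j$ layers and $\alpha_1=k$.

**Step 1: Average out the wrong branches.** The density $F_{\alpha_1}$ is an average over $K^{j-1}$ prefixes. Condition on the true prefix, its modules and the data. At most a $K^{1-\ell}$ fraction of these prefixes first leave the true one after layer $\ell<j$. Such a prefix next uses a module that is still uniformly random. Its range is therefore a uniformly random subspace of $S_\ell$, even if it shares later modules with the true prefix. Its expected density is $q_\ell$. The true prefix contributes $K^{1-j}q_j$. By Markov's inequality, except with probability $K^{-1/8}$,
$$F_{\alpha_1}(y)\le K^{1/8}\sum_{\ell=1}^jK^{1-\ell}q_\ell(y).\tag{11}$$

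**Step 2: Compare with $\bar q_0$.** For $\ell\le j$, we have $p_\ell\ge(1-2\eta\ell)p\ge p/2$. The traceless matrix $D=\Pi_\ell/p_\ell-I/p$ thus satisfies $\|D\|_F^2\le4\eta\ell/p$ and $\|D\|\le1/p$. Bernstein's inequality and a net of the unit sphere in $\mathbb R^M$ give, except with probability $e^{-M}$,
$$\|XDX^\top\|=O\big(\sqrt{M\eta\ell/p}+M/p\big)=O\big(\sqrt{M\eta\ell/p}\big)\le\tfrac12.$$
Let $H$ be $XDX^\top$ whitened by the covariance of $\bar q_0$. That covariance dominates $I$, so for small $c$,
$$\int\frac{\bar q_\ell^2}{\bar q_0}=\det(I-H^2)^{-1/2}\le e^{O(M^2\eta\ell/p)}\le K^{\ell/8}.$$
Under $\bar q_\ell$, the event $\bar q_\ell>K^{\ell/4}\bar q_0$ therefore has probability at most $K^{-\ell/8}$.

The law $\bar q_\ell$ arises from $q_\ell$ by multiplying $\theta$ by an independent scalar $R$ with $\mathbb E(R-1)^2=O(1/p)$. By Pinsker's inequality, the two joint laws of $(X,y)$ are within $O(\sqrt{M/p})$ in total variation. The probability of $q_\ell>2\bar q_\ell$ under $q_\ell$ is at most twice this distance.

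Sum these probabilities over $\ell\le j$ and use (11). Except with probability $O(K^{-1/8})$,
$$F_{\alpha_1}(y)\le4K^{3/8}\,\bar q_0(y).$$

**Step 3: Conclude.** Fix the design, the first $j$ layers and any randomness of the rule. Its decision regions $\mathcal R_1,\dots,\mathcal R_K$ are disjoint. The probability that it succeeds and the last inequality holds is at most
$$\frac1K\sum_k\int_{\mathcal R_k}4K^{3/8}\,\bar q_0\le4K^{-5/8}.$$
Adding the exceptional probability proves the theorem. ∎

### C.2 Proof of Theorem 4

Let $p=n^s$. Give each output of $G$ a $d$-bit register, encoded by a basis vector in its own copy of $\mathbb R^{2^d}$. We describe the layers starting from the head.

One layer maps the scalar head to the unit vector that has weight $p^{-1/2}$ on the zero state of each register. Next come $n$ layers, one per seed bit, each with two modules. The first module is the identity. The second flips the corresponding position in every register that reads this bit, and is a permutation matrix. A final layer takes the inner product of register $i$ with $2^{-d/2}$ times the truth table of $G_i$. Every module has norm one. The pathway with seed $a$ produces
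$$\theta=c_s\,p^{-1/2}G(a),\qquad c_s=2^{-d/2}.$$

We may assume that the learner's output lies in the unit ball, since projecting onto it cannot increase the risk. The loss is then bounded and efficiently computable from the task vectors. By a hybrid argument, replacing every source and target value $G(a)$ by an independent uniform sign vector changes the expected loss by $o(1)$.

After the replacement, the supernet and the source tasks carry no information about the target signs $\epsilon_1,\dots,\epsilon_p$. The $M$ noisy samples carry at most $\frac M2\log(1+c_s^2)\le M/2$ nats. Independence of the signs and Pinsker's inequality give
$$\sum_i\mathbb E\big[\mathbb E(\epsilon_i\mid\text{data})^2\big]\le2\sum_iI(\epsilon_i;\text{data})\le M.$$
The Bayes risk is therefore at least $c_s^2(1-M/p)$. ∎
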